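\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Fair and efficient allocation of goods and chores\\ when all agents can break even or two of three agents agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible items among agents whose utilities are additive and may have either sign. Aziz, Caragiannis, Igarashi, and Walsh showed that two agents always have an allocation that is envy-free up to one item (EF1) and Pareto-optimal (PO). We prove that such an allocation exists, with neither property relaxed, in two further settings. The first has any number of agents and assumes that some allocation gives everybody non-negative utility. This holds, for example, if a single agent has non-negative utility for the whole set of items. It is even enough that some allocation gives each agent at least her utility for her second-best objective chore, where an objective chore is an item that everybody dislikes. The second setting has three agents, two of whom share a utility function, and places no condition on the items. In both settings, EF1 can be incompatible with fractional Pareto-optimality. Our algorithms take pseudo-polynomial time for integer utilities and a fixed number of agents.
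\end{abstract}

\section{Introduction}
Suppose that several heirs have to settle an estate. It contains a house and some paintings, but also a lawsuit and an old boat that one heir loves and the others regard as a burden. Every item has to go to somebody. The heirs would like a settlement in which any envy is due to a single item, and which cannot be improved for one of them without hurting another.

These requirements are known as envy-freeness up to one item (EF1) and Pareto-optimality (PO). \citet{ACIW22} formulated EF1 for mixtures of goods and chores. They proved that two agents with additive utilities always have an EF1 and PO allocation, and asked about three or more agents. The answer is positive if all items are goods \citep{CKMPSW19} or all items are chores \citep{Mah26}. In both cases, one can even achieve fractional Pareto-optimality (fPO). For mixtures, EF1 and fPO can conflict already with three agents \citep{MS26}, so efficiency has to be established by other means.

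In this paper, we do so for two classes of instances with additive utilities. For our heirs, the first result says that a fair and efficient settlement exists as soon as one of them considers the estate as a whole worth accepting. Our contributions are the following.
\begin{itemize}
\item For any number of agents, an EF1 and PO allocation exists whenever some allocation gives every agent non-negative utility. It is obtained by maximizing the Nash welfare over these allocations (Corollary~\ref{cor:nonneg}). This covers all instances in which some agent has non-negative utility for the whole set of items, including those in which total utilities are normalized to one.
\item More generally, it suffices that some allocation gives each agent at least her utility for her second-best objective chore (Theorem~\ref{thm:many}). We deduce that an EF1 and PO allocation exists if at most three items are disliked by everybody, however many agents and other items there are (Corollary~\ref{cor:three}).
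\item For three agents of whom two have the same utility function, an EF1 and PO allocation exists without any condition on the items (Theorem~\ref{thm:three}).
\end{itemize}
Neither theorem holds with fPO in place of PO (Proposition~\ref{prop:fpo}). We do not settle the question for all instances, and our algorithms are only pseudo-polynomial, for a fixed number of agents.

\subsection{Related Work}
The notion of EF1 for goods goes back to \citet{LMMS04} and \citet{Bud11}. \citet{CKMPSW19} proved that maximizing the Nash welfare yields an EF1 and PO allocation of goods, and \citet{BKV18} showed that EF1 and fPO are compatible for goods. For chores, \citet{GMQ23} obtained EF1 and PO for three agents and for two types of agents, and \citet{Mah26} solved the general case.

For mixtures, the question of \citet{ACIW22} appears as Open Question~2 in the survey of \citet{LLSW24}; see also \citet{Teh26}. One line of work weakens the fairness requirement. PO is compatible with proportionality up to one item \citep{AMS20}, with envy-freeness up to $n-1$ reallocations \citep{BHSS25}, and with introspective EF1, under which an agent may add an item to her own bundle or drop one from it \citep{BV25}. These results apply to all additive instances, but do not give EF1. Another line of work keeps EF1, or a strengthening of it, and restricts the values of individual items. It covers identical absolute values and ternary values \citep{AW20}, restricted mixed goods with identical chores \citep{LMM22}, some lexicographic preferences \citep{HMW23}, and one type of goods with one type of chores \citep{DDI26}. Our first theorem needs no structure of this kind.

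Several earlier ideas enter our proofs. For divisible items, \citet{BMSY17} showed that the competitive allocations maximize the Nash product when all agents can get positive utility. Corollary~\ref{cor:nonneg} is a counterpart for indivisible items. \citet{AW19} observed that maximizing the product over all allocations of indivisible items can violate both EF1 and PO. Their example multiplies two negative utilities, which our rule never does. The transfer argument in Lemma~\ref{lem:content} is that of \citet{CKMPSW19}, and grouping goods and chores into composite items has been used before, for instance by \citet{ALMS25}. What we add is Lemma~\ref{lem:blocks}: Pareto-optimality itself provides a grouping in which no group is worth more to any agent than one of its items.

\section{Model and Fairness Concepts}
We use the model of \citet{ACIW22}. An \emph{instance} consists of a set $N=\{1,\dots,n\}$ of $n\ge 2$ agents, a set $O$ of $m$ indivisible items, and a utility $u_i(o)\in\mathbb{R}$ for each agent $i$ and item $o$. Utilities are \emph{additive} throughout: $u_i(X)=\sum_{o\in X}u_i(o)$ for $X\subseteq O$. An \emph{allocation} $\pi$ partitions $O$ into possibly empty bundles $\pi(1),\dots,\pi(n)$. An item is an \emph{objective chore} if every agent has strictly negative utility for it. We write $C$ for the set of objective chores.

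Agent $i$ \emph{envies} agent $j$ if $u_i(\pi(i))<u_i(\pi(j))$. She \emph{strongly envies} $j$ if, in addition,
\[
u_i(\pi(i)\setminus\{o\})<u_i(\pi(j)\setminus\{o\})\qquad\text{for every }o\in\pi(i)\cup\pi(j).
\]
An agent who strongly envies nobody is \emph{content}.

\begin{definition}[EF1]
An allocation is \emph{envy-free up to one item} if all agents are content.
\end{definition}

\begin{definition}[PO]
A \emph{Pareto-improvement} of $\pi$ is an allocation in which no agent has lower utility than in $\pi$ and some agent has higher utility. An allocation without a Pareto-improvement is \emph{Pareto-optimal}. It is \emph{fractionally Pareto-optimal} if no such improvement exists even when items can be split, with utilities extended linearly.
\end{definition}

We will use the following consequence of Pareto-optimality several times.

\begin{proposition}\label{prop:signs}
Let $\pi$ be PO, let $j\in N$, and let $T\subseteq\pi(j)$.
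\begin{itemize}
\item[(a)] If $u_i(T)>0$ for some agent $i$, then $u_j(T)>0$.
\item[(b)] If $u_j(T)<0$, then $u_i(T)<0$ for every agent $i$. In particular, every $o\in\pi(j)$ with $u_j(o)<0$ is an objective chore.
\end{itemize}
\end{proposition}
\begin{proof}
If either statement failed for an agent $i$, then $i\neq j$, and moving $T$ from $j$ to $i$ would be a Pareto-improvement.
\end{proof}

\citet[Theorem~4.3]{MS26} gave an instance with three agents and four items in which EF1 and fPO conflict. We adapt their idea, which forces a large good and a large chore into the same bundle, to an instance covered by both of our theorems.

\begin{proposition}\label{prop:fpo}
There is an instance with three agents, in which $u_1=u_2$ and $u_i(O)>0$ for all $i$, that has no EF1 and fPO allocation.
\end{proposition}
\begin{proof}
Take the following utilities.
\begin{center}
\begin{tabular}{lrrrr}
\toprule
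 & $o_1$ & $o_2$ & $o_3$ & $o_4$\\
\midrule
Agents 1, 2 & $10$ & $-10$ & $1$ & $1$\\
Agent 3 & $10$ & $-11$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Suppose that $\pi$ is EF1 and fPO. The items $o_1$ and $o_2$ have the same owner, since otherwise the owner of $o_2$ strongly envies the owner of $o_1$. By Proposition~\ref{prop:signs}(b), this owner is not agent~3, so we may assume that it is agent~1. If agent~3 held both $o_3$ and $o_4$, agent~2 would strongly envy her. Hence some agent $j\in\{1,2\}$ holds one of them, say $o_3$.

Move $o_3$ and one tenth of $o_2$ to agent~3. If $j=2$, also move one tenth of $o_1$ to agent~2. The utilities of agents 1 and~2 are unchanged and agent~3 gains $0.9$, a contradiction.
\end{proof}

\section{Finding an EF1 and PO Allocation for Many Agents}\label{sec:many}
In this section, the number of agents is arbitrary. For each agent $i$, let $s_i$ be the second smallest of the numbers $|u_i(c)|$, $c\in C$, counted with multiplicity. If $|C|\le 1$, let $s_i=\infty$. Thus $s_i>0$, and $-s_i$ is the utility of $i$ for her second-best objective chore if she has one. Our main result is the following.

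\begin{theorem}\label{thm:many}
Consider any number of agents with additive utilities. If some allocation gives every agent $i$ utility at least $-s_i$, then an EF1 and PO allocation exists. For integer utilities and a fixed number of agents, it can be computed in pseudo-polynomial time.
\end{theorem}

The \emph{deficit} of agent $i$ in an allocation $\pi$ is $\max\{0,-u_i(\pi(i))\}$. Given bounds $b=(b_1,\dots,b_n)\in[0,\infty]^n$, an allocation is \emph{$b$-feasible} if each agent $i$ has deficit at most $b_i$. Our rule first makes the total deficit as small as the bounds allow. It then applies the Nash welfare criterion to the agents with positive utility. Algorithm~\ref{alg:nash} gives the details; an empty product equals~$1$.

\begin{algorithm}[h]
\caption{Bounded-Deficit Nash Rule}\label{alg:nash}
\begin{algorithmic}[1]
\REQUIRE An instance and bounds $b$ for which a $b$-feasible allocation exists.
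\ENSURE An allocation $\pi$.
\STATE Among the $b$-feasible allocations, keep those with the smallest sum of deficits.\label{line:deficit}
\STATE Among these, keep those with the largest number of agents of positive utility.\label{line:count}
\STATE Among these, return one with the largest product of the positive utilities.\label{line:product}
\end{algorithmic}
\end{algorithm}

We begin by checking that the output is efficient among all allocations, whether $b$-feasible or not.

\begin{lemma}\label{lem:po}
Every output of Algorithm~\ref{alg:nash} is PO.
\end{lemma}
\begin{proof}
Suppose that $\pi'$ is a Pareto-improvement of an output $\pi$. No deficit is larger in $\pi'$ than in $\pi$. Hence $\pi'$ is $b$-feasible, and by Line~\ref{line:deficit} each agent has the same deficit in both allocations. Every agent with positive utility in $\pi$ has positive utility in $\pi'$, so by Line~\ref{line:count} the same agents have positive utility in both. Therefore the agent who strictly gains already has positive utility in $\pi$. The product of the positive utilities is then larger in $\pi'$, contrary to Line~\ref{line:product}.
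\end{proof}

For goods, one shows that strong envy allows the Nash welfare to be increased by moving a single item. With chores present, this need not work. The envied agent may rely on a good to offset a chore, and taking the good away may leave her with negative utility. We therefore move goods together with the chores that they offset. The next lemma explains why this still gives a guarantee up to one item.

\begin{lemma}\label{lem:blocks}
Let $\pi$ be PO and let $u_j(\pi(j))>0$. Then $\pi(j)$ can be partitioned into nonempty sets, called \emph{blocks}, such that each block $T$ satisfies $u_j(T)\ge 0$ and contains an item $o_T$ with
\[
u_i(T)\le u_i(o_T)\qquad\text{for every } i\in N.
\]
\end{lemma}
\begin{proof}
Consider the partitions of $\pi(j)$ into nonempty sets of non-negative utility for $j$. The partition with a single part is one of them. Choose one with the largest number of parts, and let $T$ be a part. Since $T$ is nonempty and $u_j(T)\ge0$, it contains an item $o_T$ with $u_j(o_T)\ge 0$.

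If $T=\{o_T\}$, there is nothing to prove. Otherwise $u_j(T\setminus\{o_T\})<0$, since we could else split $T$ into $\{o_T\}$ and $T\setminus\{o_T\}$. Proposition~\ref{prop:signs}(b) now gives $u_i(T\setminus\{o_T\})<0$, and hence $u_i(T)<u_i(o_T)$, for every agent $i$.
\end{proof}

The following lemma holds for arbitrary bounds $b$. It describes the only way in which an output can fail to be EF1.

\begin{lemma}\label{lem:content}
Let $\pi$ be an output of Algorithm~\ref{alg:nash}, and suppose that agent $i$ is not content. Then $\pi(i)$ contains at least two objective chores, and $u_i(\pi(i))<u_i(c)$ for every $c\in\pi(i)\cap C$. In particular, the deficit of $i$ exceeds $s_i$.
\end{lemma}
\begin{proof}
Write $v_k=u_k(\pi(k))$ for $k\in N$, and let $j$ be an agent whom $i$ strongly envies. By Lemma~\ref{lem:po}, $\pi$ is PO.

First, we show that $v_i<0$. Suppose that $v_i\ge 0$. Then $u_i(\pi(j))>0$, so $v_j>0$ by Proposition~\ref{prop:signs}(a). Partition $\pi(j)$ into blocks as in Lemma~\ref{lem:blocks}. Let $\mathcal{T}$ be the set of blocks $T$ with $u_i(T)>0$, and put $W=\sum_{T\in\mathcal{T}}u_i(T)$. Then $W\ge u_i(\pi(j))>0$, so $\mathcal T$ is nonempty. By strong envy and Lemma~\ref{lem:blocks}, every $T\in\mathcal{T}$ satisfies
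\begin{equation}\label{eq:W}
W\ \ge\ u_i(\pi(j))\ >\ v_i+u_i(o_T)\ \ge\ v_i+u_i(T).
\end{equation}
All blocks have non-negative utility for $j$, so $\sum_{T\in\mathcal{T}}u_j(T)\le v_j$. Hence some $T\in\mathcal{T}$ has $u_j(T)/u_i(T)\le v_j/W$. For this block, \eqref{eq:W} gives
\begin{equation}\label{eq:ratio}
u_j(T)\ <\ v_j\cdot\frac{u_i(T)}{v_i+u_i(T)}.
\end{equation}
Move $T$ from $j$ to $i$. The new utility of $i$ is $v_i'=v_i+u_i(T)>0$. By \eqref{eq:ratio}, the new utility of $j$ is
\[
v_j'=v_j-u_j(T)\ >\ \frac{v_iv_j}{v_i'}\ \ge\ 0 .
\]
No deficit has changed, both agents now have positive utility, and $v_i'v_j'>v_iv_j$. This contradicts Line~\ref{line:count} if $v_i=0$, and Line~\ref{line:product} if $v_i>0$. Thus $v_i<0$.

Second, we show that $u_i(\pi(j))\le 0$. Otherwise, move all of $\pi(j)$ to $i$. The deficit of $i$ strictly decreases, and $j$ is left with the empty bundle and no deficit. This contradicts Line~\ref{line:deficit}.

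Strong envy now gives
\begin{equation}\label{eq:drop}
v_i-u_i(o)\ <\ u_i(\pi(j))\ \le\ 0\qquad\text{for every }o\in\pi(i).
\end{equation}
As $v_i<0$, the bundle $\pi(i)$ contains an item of negative utility for $i$. By \eqref{eq:drop}, the bundle is still negative without this item, so it contains a second one. Both are objective chores by Proposition~\ref{prop:signs}(b). One of them, say $c$, has $|u_i(c)|\ge s_i$, and \eqref{eq:drop} yields $v_i<u_i(c)\le -s_i$.
\end{proof}

The theorem follows by choosing the bounds appropriately.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By assumption, Algorithm~\ref{alg:nash} can be run with $b=(s_1,\dots,s_n)$. Its output is PO by Lemma~\ref{lem:po}. No agent $i$ has deficit above $s_i$, so the output is EF1 by Lemma~\ref{lem:content}.

For the running time, suppose that the utilities are integers and let $V=\max_i\sum_{o\in O}|u_i(o)|$. For $k=0,1,\dots,m$, we store one allocation of the first $k$ items for each utility vector that these items can produce. There are at most $(2V+1)^n$ such vectors. The table for $k+1$ is obtained from that for $k$ by trying all $n$ owners of the next item. Feasibility and the three criteria of the algorithm depend only on the utility vector, so an output can be read from the last table. For fixed $n$, this takes time polynomial in $m$ and $V$.
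\end{proof}

For $b=(0,\dots,0)$, the algorithm is the maximum Nash welfare rule, applied to the allocations in which all agents break even. This gives an extension of the theorem of \citet{CKMPSW19} to mixtures of goods and chores.

\begin{corollary}\label{cor:nonneg}
Suppose that some allocation gives every agent non-negative utility. Then every output of Algorithm~\ref{alg:nash} with $b=(0,\dots,0)$ is EF1 and PO, and gives every agent non-negative utility. The assumption holds whenever $u_i(O)\ge 0$ for at least one agent $i$.
\end{corollary}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:po} and~\ref{lem:content}. For the second, give all items to agent $i$.
\end{proof}

\begin{example}
In the instance of Proposition~\ref{prop:fpo}, all agents break even only if $o_1$ and $o_2$ stay together. At most two agents can then have positive utility, and the largest product of two positive utilities is $2$. One output is $\pi(1)=\{o_1,o_2\}$, $\pi(2)=\{o_3\}$, $\pi(3)=\{o_4\}$. It is EF1 and PO, though not fPO.
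\end{example}

The existence part of the two-agent theorem of \citet{ACIW22} follows from Corollary~\ref{cor:nonneg} by a standard substitution. Replace each objective chore $c$ by an item of utility $-u_i(c)$, whose owner is exempt from $c$, so that the other agent receives $c$. This adds the constant $-u_i(C)$ to agent $i$'s utility for both bundles. Deleting an exemption from one bundle affects envy exactly as deleting the chore from the other bundle does. Thus EF1 and PO are preserved. The new instance has no objective chores, so both agents can break even.

Allowing positive deficits yields a further class of instances, in which the chores may outweigh all the goods.

\begin{corollary}\label{cor:three}
For any number of agents with additive utilities, an EF1 and PO allocation exists if there are at most three objective chores.
\end{corollary}
\begin{proof}
We have just dealt with $n=2$, so let $n\ge3$. Give each item outside $C$ to an agent with non-negative utility for it. Let agents $1,2,3$, in this order, each take a favorite remaining objective chore, as long as one remains. Every agent $i\ne 3$ then has deficit at most $s_i$. If $|C|\le2$, agent~3 has no deficit, and Theorem~\ref{thm:many} applies.

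Let $|C|=3$. Put $b_3=\max_{c\in C}|u_3(c)|$ and $b_i=s_i$ for $i\neq 3$. The allocation above is $b$-feasible, so Algorithm~\ref{alg:nash} returns a PO allocation $\pi$. By Lemma~\ref{lem:content}, all agents other than agent~3 are content. If agent~3 is content too, we are done.

Otherwise, by Lemma~\ref{lem:content}, she holds at least two objective chores, and each of them satisfies $|u_3(c)|<b_3$. Hence she holds exactly two, and both satisfy $|u_3(c)|\le s_3$. Some agent $j\in\{1,2\}$ then holds no objective chore, and has non-negative utility by Proposition~\ref{prop:signs}(b). Since $|C|=3$, one of the two chores of agent~3 satisfies $|u_j(c)|\le s_j$. Move it to $j$. Agent~3 is left with only one item of negative utility, again by Proposition~\ref{prop:signs}(b). Now every agent $i$ has deficit at most $s_i$, and Theorem~\ref{thm:many} applies.
\end{proof}

\section{Finding an EF1 and PO Allocation for Three Agents, Two of Them Identical}\label{sec:three}
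We next turn to instances in which large deficits may be unavoidable. Here we can handle three agents, provided that two of them agree.

\begin{theorem}\label{thm:three}
For three agents with additive utilities, two of whom have the same utility function, an EF1 and PO allocation always exists. For integer utilities, it can be computed in pseudo-polynomial time.
\end{theorem}

Let $u_1=u_2$. It is convenient to work with costs, so we put $d=-u_1$, $e=-u_3$, and $D=d(O)$. Costs of individual items may have either sign. If $D\le0$, Corollary~\ref{cor:nonneg} applies, so we assume from now on that $D>0$. We write an allocation as a triple $(A,B,S)$ of the bundles of agents $1$, $2$, and $3$.

The idea is to let agent~3 choose her bundle first, subject to two restrictions that protect the other agents. Her bundle must be costly enough in their eyes, and the rest must be divisible into two bundles that are not too costly. To set these limits, define for $t\in[0,D/3]$ the set of small chores
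\[
K(t)=\{\,o\in O \mid 0<d(o)\le D-3t\,\}.
\]
Let $\theta$ be the largest $t\in[0,D/3]$ such that
\begin{equation}\label{eq:theta}
d(K(t))\ \ge\ D-2t,
\end{equation}
and let $\theta=0$ if there is no such $t$.

To see that $\theta$ is well defined, suppose that $t$ satisfies \eqref{eq:theta}. Then $K(t)$ is nonempty. If $o$ is its costliest item, then $t'=(D-d(o))/3$ lies in $[t,D/3]$, has $K(t')=K(t)$, and also satisfies \eqref{eq:theta}. So it suffices to test at most $m$ values.

We put $K=K(\theta)$ and $H=D-2\theta$. Note that $H\ge\theta\ge0$, and that $d(o)\le H-\theta$ for every $o\in K$.

\begin{definition}[Admissibility]
An allocation $(A,B,S)$ is \emph{admissible} if $d(A)\le H$, $d(B)\le H$, and $d(S)\ge\theta$.
\end{definition}

The allocation $(\emptyset,\emptyset,O)$ is admissible. Our procedure is stated as Algorithm~\ref{alg:three}.

\begin{algorithm}[h]
\caption{Restricted Choice Algorithm}\label{alg:three}
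\begin{algorithmic}[1]
\REQUIRE An instance with three agents, $u_1=u_2$, and $u_1(O)<0$.
\ENSURE An allocation.
\STATE Compute $\theta$ and $H$.
\STATE Find an admissible allocation $(A,B,S)$ that minimizes $e(S)$ and, subject to this, maximizes $d(S)$.\label{line:choose}
\STATE Redivide $O\setminus S$ so that the allocation is admissible and agents $1$ and $2$ are content. Return the result.\label{line:redivide}
\end{algorithmic}
\end{algorithm}

We first show that Line~\ref{line:redivide} can be carried out. This is where the maximality of $\theta$ is used.

\begin{lemma}\label{lem:twins}
If agent~3 receives $S$ in some admissible allocation, then she receives $S$ in an admissible allocation in which agents $1$ and $2$ are content.
\end{lemma}
\begin{proof}
Let $\sigma=d(S)\ge\theta\ge0$. Choose a partition $(A,B)$ of $O\setminus S$ that minimizes $\max\{d(A),d(B)\}$, and name its parts so that $d(A)\ge d(B)$. Then $(A,B,S)$ is admissible.

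First, suppose that $d(B)\le\sigma$. Agent~2 envies nobody, and neither does agent~1 if $d(A)=d(B)$. So let $d(A)>d(B)$. There are two possibilities.
\begin{itemize}
\item Some $c\in A$ has $d(c)>0$. Then $d(A\setminus\{c\})\le d(B)$, since otherwise moving $c$ to $B$ would bring both costs below $d(A)$. As $d(B)\le d(S)$, deleting $c$ removes the envy of agent~1 towards both other agents.
\item No item of $A$ has positive cost. Then $d(A)\le0\le\sigma$, so agent~1 does not envy agent~3. Moreover $d(B)<0$, so some $g\in B$ has $d(g)<0$. We have $d(B\setminus\{g\})\ge d(A)$, since otherwise moving $g$ to $A$ would bring both costs below $d(A)$. Hence agent~1 does not strongly envy agent~2.
\end{itemize}

Next, suppose that $d(B)>\sigma$. Then $D>3\sigma$. We claim that some item $c\notin S$ satisfies
\begin{equation}\label{eq:big}
d(c)\ \ge\ D-3\sigma .
\end{equation}
If not, there is $t\in(\sigma,D/3]$ such that $K(t)$ contains every item of $O\setminus S$ with positive cost. Then $d(K(t))\ge d(O\setminus S)=D-\sigma\ge D-2t$. As $t>\theta$, this contradicts the definition of $\theta$.

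Rename $A$ and $B$, if necessary, so that $c\in A$. As long as $B$ contains an item $o$ with $d(o)>0$ and $d(B\setminus\{o\})>\sigma$, move $o$ to $A$. Both costs stay above $\sigma$. Their sum is $D-\sigma$, so both stay below $D-2\sigma\le H$, and the allocation remains admissible.

When the process stops, \eqref{eq:big} gives
\[
d(A\setminus\{c\})<(D-2\sigma)-(D-3\sigma)=\sigma.
\]
Also, $d(B)>\sigma\ge0$, so $B$ contains an item $o$ of positive cost, and $d(B\setminus\{o\})\le\sigma$ by the stopping rule. All three bundles have $d$-cost at least $\sigma$. Hence agents $1$ and $2$ are content.
\end{proof}

For agent~3, we need to know that the small chores are enough to even out two bundles.

\begin{lemma}\label{lem:split}
Let $P$ and $Q$ be disjoint bundles with $d(P\cup Q)\le2\theta$, $d(P\setminus K)\le\theta$, and $d(Q)\le\theta$. Then $P\cup Q$ can be partitioned into two bundles of $d$-cost at most $H$.
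\end{lemma}
\begin{proof}
While $d(Q)<\theta$ and $P$ contains an item of $K$, move such an item from $P$ to $Q$. Each moved item costs at most $H-\theta$, so at the end $d(Q)\le H$. If the process stops with $d(Q)\ge\theta$, then $d(P)\le\theta$ because the total is at most $2\theta$. Otherwise $P$ has lost all its items from $K$, and again $d(P)\le\theta$. In both cases $d(P)\le H$.
\end{proof}

\begin{lemma}\label{lem:third}
Let $(A,B,S)$ be an admissible allocation that minimizes $e(S)$ among all admissible allocations. Then agent~3 is content.
\end{lemma}
\begin{proof}
By symmetry, it suffices to rule out that agent~3 strongly envies agent~2. Suppose that she does. Since $e(B)<e(S)$, there is an item $o\in S$ with $e(o)>0$, or an item $o\in B$ with $e(o)<0$. Move $o$ to the other of these two bundles. Both resulting bundles have $e$-cost below $e(S)$:
\begin{itemize}
\item If $o\in S$, then $e(S\setminus\{o\})<e(S)$. Strong envy gives $e(B)<e(S)-e(o)$, that is, $e(B\cup\{o\})<e(S)$.
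\item If $o\in B$, then $e(S\cup\{o\})<e(S)$. Strong envy gives $e(B\setminus\{o\})<e(S)$.
\end{itemize}
Call the two resulting bundles $T_1$ and $T_2$, where $d(T_1)\ge d(T_2)$. We will find an admissible allocation in which agent~3 receives one of them, contradicting the minimality of $e(S)$.

We have $d(T_1)+d(T_2)=D-d(A)\ge D-H=2\theta$, so $d(T_1)\ge\theta$. If $d(T_2)\le H$, then $(A,T_2,T_1)$ is admissible. We may thus assume that $d(T_1)\ge d(T_2)>H\ge\theta$. It follows that
\begin{equation}\label{eq:rest}
d(O\setminus T_1)<2\theta,\qquad d(O\setminus T_2)<2\theta,\qquad d(A)<D-2H\le\theta ,
\end{equation}
where the last inequality uses $3\theta\le D$. It remains to partition $O\setminus T_1$ or $O\setminus T_2$ into two bundles of $d$-cost at most $H$.

If $\theta=0$, the partition $(O\setminus T_1,\emptyset)$ will do, by \eqref{eq:rest}. If $\theta>0$, then $\theta$ satisfies \eqref{eq:theta}, so $d(O\setminus K)\le2\theta$. We distinguish two cases.
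\begin{itemize}
\item If $d(T_2\setminus K)\le\theta$, then by \eqref{eq:rest} Lemma~\ref{lem:split} applies to $P=T_2$ and $Q=A$. It gives the required partition of $O\setminus T_1$.
\item If $d(T_2\setminus K)>\theta$, let $P=O\setminus T_2$ and $Q=\emptyset$. Then $d(P\setminus K)=d(O\setminus K)-d(T_2\setminus K)<\theta$. By \eqref{eq:rest}, Lemma~\ref{lem:split} gives the required partition of $O\setminus T_2$.\qedhere
\end{itemize}
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
If $D\le0$, use Algorithm~\ref{alg:nash} as in Corollary~\ref{cor:nonneg}. Otherwise, let $(A,B,S)$ be the output of Algorithm~\ref{alg:three}, which exists by Lemma~\ref{lem:twins}. Agents $1$ and $2$ are content by construction. Line~\ref{line:redivide} preserves $S$ and admissibility, so agent~3 is content by Lemma~\ref{lem:third}. Thus the output is EF1.

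Suppose that $(A',B',S')$ is a Pareto-improvement. Then $d(A')\le d(A)$ and $d(B')\le d(B)$, and therefore $d(S')\ge d(S)$. Hence $(A',B',S')$ is admissible. Since $e(S')\le e(S)$, Line~\ref{line:choose} forces $e(S')=e(S)$. So agent $1$ or agent $2$ strictly gains, which means that $d(S')>d(S)$. This contradicts the tie-breaking in Line~\ref{line:choose}. Thus the output is PO.

Finally, consider the running time. The number $\theta$ is found by testing at most $m$ values. Admissibility, $e(S)$, and $d(S)=D-d(A)-d(B)$ depend only on the utility vector, so Line~\ref{line:choose} can use the table from the proof of Theorem~\ref{thm:many}. A table of the same kind for agents $1$ and $2$ and the items $O\setminus S$ gives the initial partition in Lemma~\ref{lem:twins}. At most $m$ items are moved afterwards. The total time is polynomial in $m$ and $V$.
\end{proof}

\begin{example}
In the following instance, the assumption of Theorem~\ref{thm:many} fails.
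\begin{center}
\begin{tabular}{lrrrrrr}
\toprule
 & $o_1$ & $o_2$ & $o_3$ & $o_4$ & $o_5$ & $o_6$\\
\midrule
Agents 1, 2 & $10$ & $-10$ & $-1$ & $-1$ & $-1$ & $-1$\\
Agent 3 & $10$ & $-11$ & $-2$ & $-2$ & $-2$ & $-2$\\
\bottomrule
\end{tabular}
\end{center}
Here $D=4$. The set $K(t)$ is $\{o_3,\dots,o_6\}$ for $t\le1$ and is empty for $t>1$. Hence $\theta=1$ and $H=2$. In an admissible allocation, agent~3 cannot take $o_1$ without $o_2$, so her best choice is a single small chore, say $o_6$. Giving $\{o_1,o_2,o_3\}$ and $\{o_4,o_5\}$ to the other two agents completes an EF1 and PO allocation.
\end{example}

\section{Discussion}
We have shown that, for additive utilities, EF1 and PO are compatible for any number of agents when all of them can break even, or nearly so in the sense of Theorem~\ref{thm:many}. They are also compatible for three agents when two of them agree. Consequently, an instance can lack an EF1 and PO allocation only if it has at least four objective chores, every agent has negative utility for the whole set of items, and every allocation leaves some agent worse off than with her second-best objective chore alone.

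Outside the scope of Section~\ref{sec:many}, our proofs do not cover three agents with three different utility functions. Nor do they cover four or more agents of whom all but one agree. The obstacle in the latter case is Lemma~\ref{lem:split}: it overfills at most one bundle by a small chore, whereas with more bundles these excesses add up.

There is also a computational gap. The two-agent algorithm of \citet{ACIW22} takes $O(m^2)$ time, while Algorithm~\ref{alg:nash} includes the NP-hard problem of maximizing the Nash welfare for goods. We do not know whether an EF1 and PO allocation can be found in polynomial time when $u_i(O)\ge0$ for some agent $i$, or in the setting of Theorem~\ref{thm:three}. By Proposition~\ref{prop:fpo}, such an algorithm would sometimes have to return an allocation that is not fPO.

\end{document}
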